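# A complexity dichotomy for listing the basic equilibria of linear generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The solution set of a linear generalized Nash equilibrium problem with bounded variables is a union of faces of a polytope. We determine the constraint matrices for which its basic equilibria, that is, its vertices together with their bases, can be listed efficiently. The classification covers every class of rational matrices that is closed under submatrices, permutations, scaling, and gluing along a row or column. With shared constraints, listing is possible with polynomial delay if all matrices in the class are strongly sign determined, meaning that each nonsingular square submatrix is sign-nonsingular. For every other such class, uniqueness of the equilibrium is coNP-complete. With non-shared constraints, polynomial delay is possible if the bipartite graphs of all matrices are forests, and for every other such class existence is NP-complete. The first result rests on a characterization of single matrices: a matrix is strongly sign determined if and only if all feasible games with this matrix, shared constraints and bounded variables have connected solution sets. These sets are then even contractible. The tractable class contains market, transportation and network flow games of any size.

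**Keywords** Linear generalized Nash equilibrium problem · Entire solution set · Polynomial delay · Sign-nonsingular matrix · Complexity dichotomy

## 1 Introduction

Generalized Nash equilibrium problems with shared constraints typically have a continuum of solutions, see Facchinei and Kanzow (2010) and Dorsch et al. (2013). Choosing among them requires information about the whole solution set. Nabetani et al. (2011) explore this set through parametrized variational inequalities, and Dreves (2014) computes it for affine games with one variable per player.

For linear generalized Nash equilibrium problems (LGNEPs), Dreves (2017) gave a finite algorithm that returns the solution set as a union of faces of the feasible polytope. He also pointed out that it is practical only in small dimensions. Later approaches use vector optimization (Feinstein and Rudloff 2021) or sequences of mixed-integer programs (Bemporad 2026). The output can be exponentially large, so the natural goal is a running time that is polynomial in the sizes of input and output together. To our knowledge none of these methods has such a guarantee. We determine for which constraint matrices it can be achieved.

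Let $A\in\mathbb R^{m\times n}$, and let $G\in\mathbb R^{(m+n)\times n}$ consist of the rows of $A$ followed by the $n$ unit rows. The variables are divided among $N$ players. We write $\nu(j)$ for the owner of $x_j$ and $x^\nu$ for the variables of player $\nu$. In an *LGNEP with matrix $A$*, player $\nu$ solves

$$\min_{x^\nu}\ \langle c^\nu,x^\nu\rangle\quad\text{s.t.}\quad a^\nu\le Gx\le b^\nu .$$

Entries $-\infty$ in $a^\nu$ and $+\infty$ in $b^\nu$ are allowed and switch a constraint off. With the componentwise bounds $a:=\max_\nu a^\nu$ and $b:=\min_\nu b^\nu$, the feasible set is

$$X:=\{x\in\mathbb R^n\mid a\le Gx\le b\}.$$

The solution set $S$ consists of those $x\in X$ at which all players are optimal. We assume throughout that $a$ and $b$ are finite on the unit rows. Up to redundant bounds, this is the boundedness assumption of Dreves (2017).

The constraints are *shared* if $a^\nu=a$ and $b^\nu=b$ for all $\nu$. This case includes private constraints of a player on his own variables, since giving them to the other players does not change $S$.

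Row $i$ is *active* at $x$ if $(Gx)_i\in\{a_i,b_i\}$. A *basic equilibrium* is a pair $(x,J)$, where $x\in S$ and $J$ is a set of $n$ linearly independent active rows. The points occurring in these pairs are exactly the vertices of $X$ in $S$. A vertex with exactly $n$ active rows is *nondegenerate* and occurs only once.

A listing algorithm has *polynomial delay* if the time before the first output, between outputs and after the last output is polynomial in the input length. It is *output-polynomial* if its total time is polynomial in the lengths of input and output (Johnson et al. 1988). All algorithmic statements refer to rational data.

Two matrix properties turn out to be decisive. A nonsingular matrix is *sign-nonsingular* if all nonzero terms in the expansion of its determinant have the same sign. A matrix is *strongly sign determined* (SSD) if each of its nonsingular square submatrices is sign-nonsingular. The *graph* of a matrix has a node for each row and each column, and an edge for each nonzero entry. If it has no cycle, we speak of a *forest matrix*. We prove the following.

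- A matrix is SSD if and only if all feasible LGNEPs with this matrix and shared constraints have connected solution sets. These sets are then contractible (Theorem 3).
- Consider any class of rational matrices that is closed under submatrices, permutations, scaling and gluing, as defined in Sect. 3. For shared constraints, the basic equilibria can be listed with polynomial delay if all matrices in the class are SSD. Otherwise uniqueness is coNP-complete (Theorem 4(a)).
- For the same classes and constraints that need not be shared, polynomial delay is possible if all matrices are forest matrices. Otherwise existence is NP-complete (Theorem 4(b)).

In the two hard cases there is no output-polynomial algorithm unless P = NP.

Several ingredients have predecessors. Searching a connected graph of bases is classical in multiobjective linear programming (Yu and Zeleny 1975; Isermann 1977). Connectedness always holds there, while Dreves (2017, Example 2) shows that it can fail for LGNEPs. SSD matrices come from chemical reaction network theory, and the Cauchy–Binet argument in our proof of Theorem 1 is that of Banaji et al. (2007), see also Banaji and Craciun (2010). Obtaining connectedness from uniquely solvable regularizations is a known device in complementarity theory (Gowda and Sznajder 1999). Passing unions of rectangles along a tree goes back to the work of Kearns et al. (2001) on graphical games. For bimatrix games, hardness of uniqueness is due to Gilboa and Zemel (1989).

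We write $A_{IJ}$ for the submatrix with rows $I$ and columns $J$, $A\circ W$ for the entrywise product, $\mathrm{Id}$ for the identity matrix, $\mathbf 1$ for the vector of ones and $e_1$ for the first unit vector. Inequalities, minima and the positive part $(\cdot)^+$ are taken entrywise. Faces are nonempty.

Section 2 presents the algorithm and proves its correctness in the two tractable cases. Section 3 shows that these cases cannot be enlarged. Section 4 contains examples, and Sect. 5 concludes.

## 2 The algorithm and its correctness

As in Dreves (2017, Lemma 1), linear programming duality characterizes the solutions.

**Lemma 1** *A point $x$ belongs to $S$ if and only if there are real numbers $\lambda_i^\nu$ such that*

$$c_j+\sum_{i}G_{ij}\lambda_i^{\nu(j)}=0\quad\text{for all } j, \tag{1}$$

*and, for all $i$ and $\nu$,*

$$a_i\le (Gx)_i\le b_i,\qquad \lambda_i^\nu>0\Rightarrow (Gx)_i=b_i^\nu,\qquad \lambda_i^\nu<0\Rightarrow (Gx)_i=a_i^\nu. \tag{2}$$

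**Remark 1** Membership in $S$ can thus be tested by linear programming. Multipliers for $x$ remain valid on the smallest face of $X$ containing $x$, so $S$ is a union of faces of $X$.

A *neighbor* of a basic equilibrium $(x,J)$ is obtained as follows. Choose $i\in J$, a row $i'\notin J\setminus\{i\}$ such that $J':=(J\setminus\{i\})\cup\{i'\}$ is linearly independent, and a finite $\beta\in\{a_{i'},b_{i'}\}$. The neighbor is $(x',J')$, where

$$(Gx')_{i'}=\beta,\qquad (Gx')_l=(Gx)_l\quad\text{for } l\in J\setminus\{i\}.$$

**Algorithm 1** *Listing the basic equilibria*

- **(S.1)** Find one basic equilibrium, or stop if $S=\emptyset$. Mark it and put it into a queue.
- **(S.2)** If the queue is empty, stop. Otherwise remove its first element $(x,J)$ and output it.
- **(S.3)** Mark and append every unmarked neighbor $(x',J')$ of $(x,J)$ with $x'\in S$. Go to (S.2).

For shared constraints, (S.1) is a linear program, because every minimizer of $\sum_\nu\langle c^\nu,x^\nu\rangle$ over $X$ lies in $S$. For forest matrices, (S.1) is treated in Theorem 2. A variant of Example 2 of Dreves (2017) shows that the search can miss solutions.

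**Example 1** Two players maximize $x_1$ and $x_2$, respectively, under the shared constraints

$$x_1\le 2x_2,\qquad x_2\le 2x_1,\qquad 0\le x\le \mathbf 1 .$$

Then $S=\{(0,0),(1,1)\}$. The algorithm starts at $(1,1)$. Every neighbor keeps one coordinate equal to $1$, so the origin is never found.

**Proposition 1** *If $S$ is nonempty and connected, Algorithm 1 outputs every basic equilibrium exactly once. Apart from (S.1), it has polynomial delay.*

*Proof* The faces of $X$ contained in $S$ form a connected polyhedral complex. Hence any two vertices in $S$ are joined by a path of edges in $S$.

Let $[x,x']$ be such an edge. The rows that are constantly equal to one of their bounds on it have rank $n-1$. Choose $n-1$ independent ones, and complete them by a row active at $x$ and by a row active at $x'$, respectively. This gives two neighboring basic equilibria. Two basic equilibria with the same vertex are joined through neighbors by the basis exchange property. So all basic equilibria are reached, and marking prevents repetitions.

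One execution of (S.3) examines at most $2n(m+n)$ neighbors. Each has polynomial encoding length, as it solves a linear system formed from the input data. Testing it and looking it up in a balanced search tree take polynomial time. □

We now prove connectedness for shared constraints and SSD matrices. The difficulty is that the players may have different multipliers for the same constraint. We place these multipliers on a monotone curve with a single parameter and show that a regularized game then has exactly one solution.

**Theorem 1** *If $A$ is SSD, the constraints are shared and $X\ne\emptyset$, then $S$ is contractible.*

*Proof* Write $X=\{x\in Q\mid Cx\le d\}$, where $Q$ is the box given by the unit rows and the $k$ rows of $C$ are rows of $A$ or their negatives. A nonsingular square submatrix of $C$ cannot use a row of $A$ twice, so $C$ is SSD. Comparing determinant expansions term by term gives

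$$\det C_{IJ}\cdot\det (C\circ W)_{IJ}\ge0\qquad\text{for all } W\ge 0 \text{ and } |I|=|J|. \tag{3}$$

Call $\eta\in\mathbb R_+^{k\times N}$ a *multiplier* of $z\in X$ if $\eta_i^\nu>0$ implies $(Cz)_i=d_i$, and $z$ minimizes

$$\sum_j\Big(c_j+\sum_iC_{ij}\eta_i^{\nu(j)}\Big)x_j$$

over $x\in Q$. By duality, $z\in S$ if and only if $z$ has a multiplier. The multipliers of a given point form a convex set.

For each face $F\subseteq S$, fix a multiplier $\eta_F$ of a relative interior point. It is a multiplier of every point of $F$. Let $L$ bound all entries of all $\eta_F$, and define the compact convex set $\Omega:=Q\times[0,L]^{k\times N}$.

*Step 1: a regularized system.* For $(z,\eta)\in\Omega$ put $\bar\eta_i:=\max_\nu\eta_i^\nu$ and

$$\gamma_i^\nu(\tau):=\min\{\tau,\eta_i^\nu\}+(\tau-\bar\eta_i)^+\qquad(\tau\ge0).$$

These functions are nondecreasing and satisfy

$$\gamma_i^\nu(0)=0,\qquad \gamma_i^\nu(\bar\eta_i)=\eta_i^\nu,\qquad |\gamma_i^\nu(\tau)-\tau|\le L. \tag{4}$$

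For $t\in\mathbb R^k_+$ let $h_j(t):=c_j+\sum_iC_{ij}\gamma_i^{\nu(j)}(t_i)$. Let $\Pi_Q$ be the projection onto $Q$. For $0<\varepsilon\le1$ consider the system

$$t=\Big(\bar\eta+\frac{Cx-d}{\varepsilon}\Big)^+,\qquad x=\Pi_Q\Big(z-\frac{h(t)}{\varepsilon}\Big). \tag{5}$$

Eliminating $t$ gives a fixed point equation on $Q$, which is solvable by Brouwer's theorem. If $\eta$ is a multiplier of $z$, then $(x,t)=(z,\bar\eta)$ is a solution.

*Step 2: uniqueness.* Let $(\Delta x,\Delta t)$ be the difference of two solutions. The positive part, the components of $\Pi_Q$ and the $\gamma_i^\nu$ are nondecreasing functions of one variable. Their difference quotients give nonnegative diagonal matrices $D,E$ and a matrix $W\ge0$ with

$$\Delta t=EC\,\Delta x,\qquad \Delta x=-D(C\circ W)^\top\Delta t .$$

So $\Delta t$ lies in the kernel of $\mathrm{Id}+ECD(C\circ W)^\top$. Expanding into principal minors and using the Cauchy–Binet formula, the determinant of this matrix is

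$$1+\sum_{|I|=|J|\ge1}\det E_{II}\,\det D_{JJ}\,\det C_{IJ}\,\det(C\circ W)_{IJ}.$$

By (3) this is at least $1$. Hence $\Delta t=0$ and $\Delta x=0$.

Let $\Phi_\varepsilon(z,\eta)$ be the $x$-part of the unique solution. The map $\Phi_\varepsilon:\Omega\to Q$ has a closed graph and $Q$ is compact, so it is continuous. By Step 1,

$$\Phi_\varepsilon(z,\eta)=z\quad\text{whenever $\eta$ is a multiplier of $z$}. \tag{6}$$

*Step 3: the distance of $\Phi_\varepsilon(z,\eta)$ from $S$ tends to zero as $\varepsilon\to0$, uniformly on $\Omega$.* From (5) we have

$$Cx-d\le\varepsilon(t-\bar\eta),\quad\text{with equality in row $i$ if } t_i>0, \tag{7}$$

$$\langle h(t)+\varepsilon(x-z),\,y-x\rangle\ge0\quad\text{for all } y\in Q. \tag{8}$$

By (4), $h(t)-C^\top t$ is uniformly bounded. Taking a fixed $y\in X$ in (8) therefore gives

$$\langle t,Cx-d\rangle\le\langle t,Cx-Cy\rangle\le L'$$

with a constant $L'$ independent of $z,\eta,\varepsilon$. By (7), the left-hand side equals $\varepsilon\langle t,t-\bar\eta\rangle$. Thus $\|t\|\le\|\bar\eta\|+\sqrt{L'/\varepsilon}$, and $\varepsilon t\to0$ uniformly.

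Now take any sequence of solutions of (5) with parameters in $\Omega$ and $\varepsilon\to0$. Along a subsequence, $x$ converges to some $x^*$, and both the set $H:=\{i\mid t_i>0\}$ and the normal cone $\mathcal N=\prod_\nu\mathcal N^\nu$ of $Q$ at $x$ are constant. By (7), $x^*\in X$ and $(Cx^*)_i=d_i$ for $i\in H$. Moreover, $\mathcal N$ is contained in the normal cone of $Q$ at $x^*$.

Let $C_i^\nu$ be the part of row $i$ that belongs to player $\nu$. Then (8) yields

$$-c^\nu-\varepsilon(x^\nu-z^\nu)\in\operatorname{cone}\{C_i^\nu\mid i\in H\}+\mathcal N^\nu .$$

The right-hand side is a fixed polyhedral cone. It is closed and hence contains $-c^\nu$. So $x^*$ has a multiplier and lies in $S$, which proves the claim.

*Step 4: the contraction.* Number the faces in $S$ as $F_1,\dots,F_r$ by nondecreasing dimension, and let $v_l$ be the barycenter of $F_l$. The barycentric subdivision represents each $y\in S$ as a convex combination $\sum_l\alpha_lv_l$. The weights depend continuously on $y$, and the faces with positive weight form a chain.

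Put $s_l:=\alpha_1+\dots+\alpha_l$ and $s_0:=0$. Let $\alpha_l^-$ and $\alpha_l^+$ be twice the lengths of the intersections of $[s_{l-1},s_l]$ with $[0,\frac12]$ and $[\frac12,1]$, respectively. Define the continuous maps

$$z(y):=\sum_l\alpha_l^-v_l,\qquad \eta(y):=\sum_l\alpha_l^+\eta_{F_l}.$$

Every face with $\alpha_l^+>0$ contains all faces with $\alpha_l^->0$, and hence contains $z(y)$. So $\eta(y)$ is a multiplier of $z(y)$. Also, $y$ and $z(y)$ lie in a common face in $S$. Therefore $y\mapsto z(y)$ is homotopic to the identity of $S$ along segments.

As a compact polyhedral complex, $S$ admits a retraction $\psi$ from a neighborhood in $\mathbb R^n$. By Step 3 this neighborhood contains $\Phi_\varepsilon(\Omega)$ for small $\varepsilon$. By (6),

$$z(y)=\psi\big(\Phi_\varepsilon(z(y),\eta(y))\big).$$

Thus the map $y\mapsto z(y)$ from $S$ to $S$ factors through the convex set $\Omega$, and so it is homotopic to a constant. The same then holds for the identity. □

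If constraints are not shared, $S$ may be empty even though $X$ is not. For this case we need an elementary observation.

**Lemma 2** *Let $Y$ be a finite union of closed polyhedra and $\varphi$ an affine map. If $\varphi(Y)$ and all fibers of $\varphi|_Y$ are connected, then $Y$ is connected. Consequently, a composition of surjective affine maps with connected fibers between such sets has connected fibers.*

*Proof* Suppose $Y$ is split into two disjoint nonempty closed parts. Each polyhedron and each fiber lies in one part. The images of the two parts are therefore closed and disjoint, a contradiction. For the second statement, apply the first to each fiber of the composition. □

**Theorem 2** *Let $A$ be a forest matrix, with constraints that need not be shared. Then $S$ is empty or connected. In polynomial time one can decide which case holds and, in the second case, find a basic equilibrium.*

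*Proof* We may assume $X\neq\emptyset$ and delete zero rows. The graph of $G$ is a forest, so we can scale rows and variables to make all nonzero entries of $G$ equal to $1$. The encoding length stays polynomial.

*Step 1: bands.* A rectangle is a product of two closed intervals, which may be unbounded or single points. A finite union $R$ of rectangles is an *ascending band* if it is connected or empty, and contains the rectangle spanned by any two of its points $(\xi,\pi),(\xi',\pi')$ with $\xi\le\xi'$ and $\pi\ge\pi'$. This definition is symmetric in the two coordinates. The mirror image of an ascending band in a coordinate axis is a *descending band*.

Equivalently, the $\xi$ with a nonempty section $\{\pi\mid(\xi,\pi)\in R\}$ form an interval, and these sections are intervals whose endpoints $f(\xi)\le g(\xi)$ are nondecreasing. Here connectedness follows from Lemma 2. This description shows that the sum

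$$\{(\xi,\pi+\pi')\mid(\xi,\pi)\in R,\ (\xi,\pi')\in R'\}$$

of two ascending bands is an ascending band. By symmetry we may also add the first coordinates and keep the second. The same holds for descending bands.

The *size* of a nonempty band is the number of values of $f$ plus the number of values of $g$, minus two. Exchanging the coordinates does not increase it, since the section at height $\pi$ has the endpoints $\inf\{\xi\mid g(\xi)\ge\pi\}$ and $\sup\{\xi\mid f(\xi)\le\pi\}$. By monotonicity, size is subadditive under both kinds of sums.

*Step 2: the induction.* Root each component of the graph of $G$ at a column. Attach equation (1) to column $j$ and the conditions (2) to row $i$. If a node is joined to its parent by the edge $(i,j)$, its *interface* is the pair $(x_j,\lambda_i^{\nu(j)})$. At a root $j$ we add a dummy multiplier to (1) and use it, together with $x_j$, as the interface.

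For a node $v$, let $Y_v$ be the solution set of the conditions at $v$ and its descendants, in the unknowns occurring in them. It is a finite union of closed polyhedra. Let $R_v$ be its projection onto the interface. We claim that $R_v$ is an ascending band for a row and a descending band for a column, and that the projection has connected fibers.

Once the interfaces of the children of $v$ are fixed, their remaining unknowns range over a product of connected sets, by induction. By Lemma 2, we need only consider these interfaces and the unknowns at $v$.

For a column $j$, the set $R_j$ consists of the points $(x_j,-c_j-\sum_l\pi_l)$ with $(x_j,\pi_l)\in R_l$ for all children $l$. This is a descending band, and the fibers in the unknowns $\pi_l$ are convex. The first coordinate is bounded on $R_j$, because the unit row of $x_j$ is a child of $j$.

Next consider a row $i$ with parent $j$. Put $\nu:=\nu(j)$ and $\sigma:=(Gx)_i$. For each player $\mu$, let $r^\mu$ be the sum of his variables among the children of $i$. The pairs $(r^\mu,\lambda_i^\mu)$ permitted by these children form a descending band $D_\mu$, and this summation has convex fibers. If he owns no child, then $D_\mu=\{0\}\times\mathbb R$.

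Put $\rho:=\sigma-\sum_{\mu\ne\nu}r^\mu$. Let $T$ be the set of pairs $(\rho,\lambda_i^\nu)$ permitted by the conditions (2) on $\sigma$ and by the bands $D_\mu$ with $\mu\ne\nu$. We show that $T$ is an ascending band and that its fibers in the unknowns $\sigma$ and $(r^\mu,\lambda^\mu_i)_{\mu\neq\nu}$ are connected.

Let $\Lambda_\mu^+$ and $\Lambda_\mu^-$ be the intervals of values of $\lambda_i^\mu$ that (2) allows at $\sigma=b_i$ and at $\sigma=a_i$, respectively. Let $\Lambda_\mu^0:=\{0\}$. For $s\in\{-,0,+\}$ define the possibly empty compact interval

$$I^s:=\sum_{\mu\ne\nu}\{r\mid (r,\lambda)\in D_\mu\text{ for some }\lambda\in\Lambda_\mu^s\}.$$

Then $T$ is the union of the rectangles

$$T^-=(a_i-I^-)\times\Lambda_\nu^-,\qquad T^0=([a_i,b_i]-I^0)\times\{0\},\qquad T^+=(b_i-I^+)\times\Lambda_\nu^+,$$

where a rectangle belonging to an infinite bound is omitted. A fiber correspondingly consists of up to three pieces. Each piece is connected, since $\sigma$ and the $r^\mu$ range over a convex set, and for fixed values of these the multipliers range over a box.

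If $a_i=b_i$, the piece $+$ contains the others. So let $a_i<b_i$. Then $\Lambda_\mu^+$ is $\{0\}$ or $[0,\infty)$, and $\Lambda_\mu^-$ is $\{0\}$ or $(-\infty,0]$. If $I^0=\emptyset$, some $D_\mu$ with $\mu\neq\nu$ misses the line $\lambda=0$ and so lies on one side of it. At most one of the three rectangles is then nonempty, and we are done.

Suppose $I^0\ne\emptyset$. Both $I^+$ and $I^-$ contain $I^0$. Since the $D_\mu$ are descending, $\max I^+=\max I^0$ and $\min I^-=\min I^0$. Where they are nonempty, the sections of $T$ at negative, zero and positive $\lambda_i^\nu$ are therefore

$$[a_i-\max I^-,\,a_i-\min I^0],\quad [a_i-\max I^-,\,b_i-\min I^+],\quad [b_i-\max I^0,\,b_i-\min I^+].$$

An infinite bound makes the corresponding end of the middle interval infinite. Thus $T$ is an ascending band of size at most two.

At a point of $T^+\cap T^0$ we have $\min I^0\le b_i-\rho\le\max I^0$. So the pieces $+$ and $0$ of its fiber have a common element, with $\sigma=b_i$ and all multipliers zero. The same holds for $T^-\cap T^0$. A point of $T^+\cap T^-$ satisfies $\min I^0\le a_i-\rho<b_i-\rho\le\max I^0$ and hence lies in $T^0$. Therefore all fibers are connected.

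Finally, $x_j=\rho-r^\nu$. So $R_i$ is a sum of $T$ and the mirror image of $D_\nu$, again with convex fibers. Lemma 2 completes the induction.

*Step 3: conclusions.* Setting the dummy multiplier of a root to zero cuts an interval out of its band. If one of these intervals is empty, then $S=\emptyset$. Otherwise the solutions of (1) and (2) form a connected set by Lemma 2, and so does its projection $S$.

All bands have size at most $2(m+n)$. Their finite corner coordinates are signed sums of bounds of distinct rows or of costs of distinct columns. Hence they can be computed in polynomial time.

To find a basic equilibrium, add a player without variables. Imposing an equation on this player merely intersects $S$ with a hyperplane, and the test above still applies. Go through the rows, and fix each at one of its original bounds whenever the solution set stays nonempty. The resulting face of $X$ contains a vertex $x\in S$. Every row active at $x$ has been fixed, since $x$ was available when that row was tested. So the fixed rows have rank $n$ and determine $x$. □

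We add some comments on the output of Algorithm 1 under the assumptions of Theorem 1 or Theorem 2.

- Every convex selection criterion attains its maximum over $S$ at a listed vertex. In particular, the list contains a best and a worst equilibrium for every linear criterion.
- If all vertices in $S$ are nondegenerate, all faces of $X$ contained in $S$ can also be listed with polynomial delay. Incident faces of consecutive dimensions then differ in exactly one fixed row, and their incidence graph is connected. One searches this graph by fixing or releasing one row and testing a relative interior point.
- A degenerate vertex is listed once for each of its bases. The memory used grows with the output.

## 3 The dichotomy

We first show that every matrix which is not SSD contains a version of Example 1. Call a square matrix $P\ge0$ *expanding* if it is irreducible, has zero diagonal and satisfies $P\mathbf 1>\mathbf 1$. The matrices $P-\mathrm{Id}$ are closely related to the autocatalytic cores studied by Vassena and Stadler (2024).

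**Lemma 3** *If $A$ is not SSD, then some square submatrix can be transformed into $\mathrm{Id}-P$ with $P$ expanding, by permuting rows and columns and multiplying them by nonzero numbers. For rational $A$ these numbers can be chosen rational.*

*Proof* Let $M$ be a nonsingular square submatrix that is not sign-nonsingular, of least order $p$. Call a nonzero term of its determinant *wrong* if its sign is opposite to that of $\det M$. Permute columns and scale rows so that a wrong term becomes the diagonal and $M_{ii}=1$.

Then $\det M<0$, and the wrong terms are the positive ones. By minimality, all proper principal minors are nonnegative. In particular $M$ is irreducible, since otherwise $\det M$ would be a product of two such minors.

*Step 1: singular reweightings.* Let $\mathcal W$ be the set of all $W>0$ with $\det(M\circ W)=0$. For $W\in\mathcal W$, the cofactor matrix $K(W)$ of $M\circ W$ has rank at most one. By minimality it agrees in sign with the cofactor matrix $K$ of $M$ wherever $K$ is nonzero.

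The graph of $K=(\det M)M^{-\top}$ is connected. Otherwise $K$, and hence $M$, would be a direct sum up to permutations, whereas $M$ is irreducible with nonzero diagonal. It follows that $K(W)=yd^\top$ with vectors $y,d$ that have no zero entries, and that the sign pattern of $K(W)$ is the same for all $W\in\mathcal W$.

*Step 2: wrong terms.* Take any wrong term, with positions $(i,\pi(i))$. Normalizing it to a unit diagonal multiplies all terms by the same positive number. This gives a matrix $M'$ with negative determinant and nonnegative proper principal minors. Hence $\det(M'+s\,\mathrm{Id})=0$ for some $s>0$, and the diagonal cofactors of $M'+s\,\mathrm{Id}$ are at least $s^{p-1}$.

An entry times its cofactor is the sum of the terms containing that entry. Undoing the normalization therefore yields a $W\in\mathcal W$ with

$$M_{i\pi(i)}\,K(W)_{i\pi(i)}>0\quad\text{for all } i. \tag{9}$$

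For the diagonal term, (9) says $y_id_i>0$. Multiply row $i$ and column $i$ of $M$ by the sign of $d_i$, for all $i$. This changes no term, and by Step 1 it makes $K(W)>0$ for all $W\in\mathcal W$. We obtain two facts.

1. Every wrong term consists of positive entries, by (9).
2. For $W\in\mathcal W$, the entries of a nonzero left or right null vector of $M\circ W$ all have the same strict sign.

*Step 3: the off-diagonal signs.* Consider the strongly connected digraph with an arc $i\to j$ whenever $i\ne j$ and $M_{ij}\ne0$, and give this arc the sign of $M_{ij}$. A directed cycle $Z$, completed by diagonal entries, contributes the term

$$-\prod_{(i,j)\in Z}(-M_{ij}).$$

If this term is positive, then all arcs of $Z$ are positive by fact 1. Every nonzero term is a product of such cycle terms and $\det M<0$, so some cycle has a negative term.

Let $Z$ be any cycle with a negative term. For each node $i$ choose an arc $i\to\varphi(i)$, following $Z$ on $Z$ and a shortest path to $Z$ elsewhere. Since $\prod_Z(-M_{ij})>0$, there is a vector $u\in\{-1,1\}^p$ with

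$$u_i=-\operatorname{sign}(M_{i\varphi(i)})\,u_{\varphi(i)}\quad\text{for all } i.$$

In each row, the numbers $M_{ii}u_i$ and $M_{i\varphi(i)}u_{\varphi(i)}$ have opposite signs. So there is a $W>0$ with $(M\circ W)u=0$. By fact 2 the vector $u$ is constant, and hence all chosen arcs are negative.

Thus $Z$ consists of negative arcs, and every node reaches $Z$ along negative arcs. The same argument for $M^\top$ shows that every node is reached from $Z$ along negative arcs. So the negative arcs form a strongly connected spanning digraph. We have also shown that no cycle has arcs of both signs. A positive arc would form such a cycle with a negative path, so there is no positive arc.

Hence $M=\mathrm{Id}-P$, where $P\ge0$ is irreducible with zero diagonal. Since $\det M<0$, the matrix $P$ has a real eigenvalue greater than $1$. By the Perron–Frobenius theorem there is a $v>0$ with $Pv>v$, and we may take $v$ rational. Replacing $M$ by $\operatorname{diag}(v)^{-1}M\operatorname{diag}(v)$ finishes the proof. □

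An expanding matrix acts as a switch with two positions.

**Lemma 4** *Let $P$ be expanding, $u\in[0,1]^p$ and $z\ge0$, and suppose that*

$$u=\min\{\mathbf 1,\;Pu+ze_1\}. \tag{10}$$

*Then either $u=\mathbf 1$, or $u=0$ and $z=0$.*

*Proof* Let $u_l=\theta$ be a smallest component. If $0<\theta<1$, then $u_l\ge(Pu)_l\ge\theta(P\mathbf 1)_l>\theta$, which is impossible. So suppose $\theta=0$. By (10), $u_i=0$ and $P_{ij}>0$ imply $u_j=0$. Irreducibility gives $u=0$, and then $z=0$. □

**Theorem 3** *For a real matrix $A$ the following are equivalent.*

- *(a) $A$ is SSD.*
- *(b) Every LGNEP with matrix $A$, shared constraints and $X\neq\emptyset$ has a contractible solution set.*
- *(c) Every such LGNEP has a connected solution set.*

*Proof* By Theorem 1, (a) implies (b), which implies (c). Suppose that $A$ is not SSD and take the submatrix from Lemma 3. Fix all other variables at zero and switch off all other rows of $A$. After rescaling, impose $0\le u\le\mathbf 1$ and $u\le Pu$, and let each $u_l$ be maximized by a player of its own.

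Increasing $u_l$ can violate only $u_l\le1$ and $u_l\le(Pu)_l$. So the equilibria are the solutions of (10) with $z=0$. These are $0$ and $\mathbf 1$, and (c) fails. □

Complexity statements require classes of matrices. To *glue* two matrices, take the disjoint union of their graphs, with the entries as edge weights. Then identify a row node of the first with a row node of the second, or a column node with a column node. In terms of games, two models are linked through one constraint or one variable.

A class $\mathcal M$ of rational matrices is *closed* if it is closed under taking submatrices, permuting rows and columns, multiplying them by nonzero rationals, and gluing.

The rational forest matrices clearly form a closed class. So do the rational SSD matrices. Indeed, counting rows and columns shows that a nonsingular square submatrix of a glued matrix is block triangular up to permutations, with diagonal blocks taken from the two parts. Our main result shows that, unless P = NP, these two classes are the unique largest tractable closed classes.

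**Theorem 4** *Let $\mathcal M$ be a closed class, and consider LGNEPs with rational data and matrix in $\mathcal M$.*

- *(a) Suppose the constraints are shared. If all matrices in $\mathcal M$ are SSD, then Algorithm 1 lists the basic equilibria with polynomial delay. Otherwise it is coNP-complete to decide whether $S$ is a single point, even if a nondegenerate vertex in $S$ is given.*
- *(b) Suppose the constraints need not be shared. If all matrices in $\mathcal M$ are forest matrices, then Algorithm 1 lists the basic equilibria with polynomial delay. Otherwise it is NP-complete to decide whether $S\ne\emptyset$.*

*In both hard cases there is no output-polynomial algorithm for listing the basic equilibria unless P = NP.*

*Proof* The positive statements follow from Proposition 1 and Theorems 1 and 2. Membership in coNP and NP follows from Remark 1: one vertex in $S$ certifies existence, and two certify that $S$ has more than one point.

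For hardness we reduce from the NP-complete problem SUBSET SUM (Karp 1972). Given are positive integers $w_1,\dots,w_q$ and an integer $B$ with $0<B<w_0:=w_1+\dots+w_q$. The question is whether $\sum_{j\in J}w_j=B$ for some $J\subseteq\{1,\dots,q\}$.

*Hardness in (a).* By Lemma 3, $\mathcal M$ contains $\mathrm{Id}-P$ for a fixed expanding matrix $P$ of order $p$. We use variables $u^j\in[0,1]^p$ and $z_j\in[0,1]$ for $j=0,\dots,q$, and one variable $s\in[0,w_0]$. Write $y_j:=u_1^j$. The remaining shared constraints are

$$u^j\le Pu^j+z_je_1\quad(j=0,\dots,q),\qquad \sum_{j=1}^qw_jy_j-s=B,\qquad s\le w_0y_0 .$$

Their matrix arises by successively gluing copies of $\mathrm{Id}-P$ and nonzero $1\times1$ matrices, so it belongs to $\mathcal M$. Player 1 owns $s$ and all $y_j,z_j$, and maximizes

$$U:=\sum_{j=1}^qw_j(3y_j-2z_j)+w_0(y_0-3z_0).$$

Each $u_l^j$ with $l\ge2$ is maximized by a player of its own.

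Let $x^*$ be the point with all $u^j=\mathbf 1$, all $z_j=0$ and $s=w_0-B$. It is an equilibrium. Its active rows are the equation and the unit rows of the $u^j$ and $z_j$, so it is a nondegenerate vertex.

Consider any equilibrium. The components $l\ge2$ of (10) hold for every pair $(u^j,z_j)$. If $u^j=\mathbf 1$, then $z_j=0$, since $z_j$ is costly and not needed for feasibility. Raising $y_0$ alone is profitable, so $(u^0,z_0)$ satisfies all of (10). Lemma 4 leaves two cases.

*Case 1: $u^0=\mathbf 1$.* The upper constraints on $s$ are slack, as $s\le w_0-B$. For $j\ge1$, raising $y_j$ together with $s$ is profitable, so $(u^j,z_j)$ satisfies (10). If $u^j=0$ and $z_j=0$, player 1 could raise $y_j$ and $z_j$ by a small $\delta$ and $s$ by $w_j\delta$, gaining $w_j\delta$. Hence the equilibrium is $x^*$.

*Case 2: $u^0=0$ and $z_0=0$.* Then $s=0$. Suppose $y_j<\min\{1,(Pu^j)_1+z_j\}$ for some $j\ge1$. Player 1 could then raise $y_j$ by a small $\delta$, raise $s$ by $w_j\delta$, and raise both $y_0$ and $z_0$ by $w_j\delta/w_0$. This gains $3w_j\delta-2w_j\delta>0$. So (10) holds for all $j$, and $J:=\{j\mid u^j=\mathbf 1\}$ solves the SUBSET SUM instance.

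Conversely, let $J$ be a solution. Put $u^j=\mathbf 1$ for $j\in J$ and set all other variables to zero. This point is feasible, all players other than player 1 are optimal, and $U=3B$.

Let $\bar J:=\{1,\dots,q\}\setminus J$. Any feasible deviation of player 1 has $z_j\ge y_j$ for $j\in\bar J\cup\{0\}$, and $w_0y_0\ge\sum_{j\ge1}w_jy_j-B$. Therefore

$$U\le3\sum_{j\in J}w_jy_j+\sum_{j\in\bar J}w_jy_j-2w_0y_0\le\sum_{j\in J}w_jy_j-\sum_{j\in\bar J}w_jy_j+2B\le3B .$$

So this point is an equilibrium. Hence $S=\{x^*\}$ if and only if the instance has no solution.

*Hardness in (b).* Some matrix in $\mathcal M$ has a cycle in its graph, and a shortest cycle has no chord. After scaling, $\mathcal M$ thus contains the matrix of the linear forms

$$r_l=x_l-x_{l+1}\quad(1\le l<p),\qquad r_p=x_p-\kappa x_1,$$

for some $p\ge2$ and $\kappa\ne0$. We construct a game in which a variable $y$ takes exactly the values $0$ and $1$ at equilibria. One player, the *observer*, has zero costs. His constraints restrict $X$ but do not restrict the deviations of the others.

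If $\kappa<0$, the observer owns $x_2,\dots,x_p$ and has the constraints $x_1=0$, $0\le x\le\mathbf 1$ and $r_l=0$ for $1<l<p$. Put $y:=x_2$. A second player maximizes $x_1$ subject to $r_1\le0$ and $r_p\le1$. His best response is $\min\{y,(1-y)/|\kappa|\}$, which vanishes exactly for $y\in\{0,1\}$.

If $\kappa>0$, glue on two variables $y,y'$, adding $y$ to $r_1$ and $y'$ to $r_p$. The observer owns them and has the constraints $y,y'\in[0,1]$ and $x_1=\dots=x_p=0$. A second player maximizes $x_1$ subject to $r_1\le1$ and $r_p\ge0$. A third owns $x_2,\dots,x_p$ and maximizes $x_2$ subject to $r_1\ge0$, $r_p\le1$ and $r_l=0$ for $1<l<p$. On $X$ their best responses are

$$x_1=\min\{1-y,\;y'/\kappa\},\qquad x_2=\dots=x_p=\min\{y,\;1-y'\}.$$

Both vanish exactly when $y=y'\in\{0,1\}$.

Take $q$ copies of the appropriate game with a common observer, and give him the further constraint $\sum_jw_jy_j=B$. The matrix lies in $\mathcal M$, and $S\ne\emptyset$ if and only if the SUBSET SUM instance is solvable.

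*Listing.* For unsolvable instances, the games above have exactly one basic equilibrium in (a) and none in (b). An output-polynomial algorithm would finish on them within a polynomial time bound. Running it for that long would decide SUBSET SUM. □

The last argument applies equally to listing the vertices in $S$ or the maximal faces in $S$, the latter being the output format of Dreves (2017).

## 4 Examples

**Example 2** Every matrix with entries in $\{0,\pm1\}$ and at most two nonzero entries per column is SSD. To see this, take a smallest nonsingular submatrix that is not sign-nonsingular. By minimality its graph is connected and has minimum degree at least two, so here it is a cycle. Its determinant then has exactly two nonzero terms, each equal to $\pm1$. They must agree because the determinant is nonzero, a contradiction. By transposition, the same holds with at most two nonzero entries per row.

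In the market model of Dreves and Sudermann-Merx (2016), player $\nu$ maximizes a linear revenue subject to

$$x^\nu\ge0,\qquad \sum_kx_k^\nu\le C^\nu,\qquad \sum_\mu x_k^\mu\le D_k\quad\text{for all } k.$$

Dreves (2017) solved instances with up to twelve variables. Each variable occurs in one capacity row and one demand row, so the matrix is SSD. For all prices and any numbers of players and categories, a feasible instance therefore has a contractible solution set, and its basic equilibria can be listed with polynomial delay.

The same applies to transportation games with shared supply and demand constraints (Stein and Sudermann-Merx 2018). It also applies to single-commodity flow games in which the players own arcs, and to games whose shared constraints bound differences $x_j-x_l$.

**Example 3** Total unimodularity does not suffice, even for two players. The matrix

$$\begin{pmatrix}1&-1&-1\\-1&1&0\\-1&0&1\end{pmatrix}$$

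is totally unimodular, but the nonzero terms of its determinant are $1,-1,-1$. Scaling with $v=(3,2,2)$ brings it to the form $\mathrm{Id}-P$ with $P$ expanding and $P_{23}=P_{32}=0$.

In the reduction for Theorem 4(a), the upper bounds on the variables $u_2^j,u_3^j$ then depend only on player 1. We may therefore give all these variables to one player who maximizes their sum, without changing $S$. Since the parts of the constraint matrix are glued in a tree-like way, it can be scaled so that all parts are totally unimodular, and gluing preserves this property. So uniqueness is coNP-complete for two players with shared, totally unimodular constraints.

**Example 4** One might hope to prove Theorem 1 by increasing the total payoff along a path in $S$. This is not always possible. Let two players own $x\in[0,1]^3$ and $y\in[0,1]^3$ and maximize $-9x_1+15x_2-x_3$ and $7y_1-5y_2-y_3$, respectively. The shared constraints are

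$$x_1-y_1-x_2+y_3=0,\qquad x_1-y_1+y_2-x_3=0,\qquad y_2\le4x_2,\qquad x_1\le y_1 .$$

The first three rows and the columns of $x_1,x_2,y_2$ form a cycle whose two determinant terms have the same sign. The full matrix arises from it by adding a unit row, signed unit columns and a negated copy of a column. These operations preserve the SSD property.

Each player can deviate only along $\pm\mathbf 1$ and prefers $+\mathbf 1$. Near the origin, a feasible point is thus an equilibrium exactly if both inequalities are tight. The total payoff equals

$$4(4x_2-y_2)+8(y_1-x_1)-\langle\mathbf 1,x+y\rangle .$$

So the origin is a strict local maximizer of the total payoff on $S$, with value $0$. The equilibrium $x=y=\mathbf 1$ has value $6$, and by Theorem 1 the two are joined by a path in $S$.

## 5 Conclusions

For LGNEPs with bounded variables, and assuming P ≠ NP, we determined all closed matrix classes whose basic equilibria can be listed in output-polynomial time. With shared constraints they are the closed classes of SSD matrices, and in general they are the closed classes of forest matrices. In both cases the solution set is connected whenever it is nonempty, and a simple search achieves polynomial delay. In every other closed class, even uniqueness or existence is intractable.

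Our positive results count a degenerate vertex once per basis. We leave open whether, in the tractable cases, the running time can be made polynomial in the input length and the number of distinct vertices, or the number of maximal faces. We also do not settle the complexity of recognizing SSD matrices.
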